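# THE RADIUS OF A CONSTRAINED EUCLIDEAN DISTANCE EMBEDDING ON A SPHERE: DOUBLY EXPONENTIAL LOWER AND UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix optimization model of Bai, Qi and Xiu places $n$ points on a sphere of unknown radius in $\mathbb R^r$, and it allows some of their distances to be prescribed exactly. We determine how large a radius such constraints can force. Let $r\le n$ exceed an absolute constant. We construct feasible constraints, using only the distances $1$ and $\sqrt2$, under which the radius is at least $2^{2^{cnr}}$, even in the convex relaxation. A matching upper bound shows that only the absolute constant $c>0$ can be improved. With bounded integer squared distances and large $n$, the same order occurs in the rank-constrained model for every $3\le r\le n$, whereas a polynomial radius suffices for $r=2$. Finally, a radius of $2^{2^{cn}}$ can be forced by bounded integer squared distances that satisfy the generalized Slater condition.

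**Key words.** Euclidean distance matrix, Spherical multidimensional scaling, Matrix completion, Semidefinite programming, Size of solutions.

**AMS subject classifications.** 90C22, 51K05, 15A83

**1. Introduction.** This paper is about placing $n$ points on a sphere in $\mathbb R^r$ when some of their distances are prescribed and the radius is free. Suppose that the squared distances are small integers and that a placement exists. We ask how large the sphere may have to be.

Spheres of unknown radius have a long history in multidimensional scaling [4, 5]. Bai, Qi and Xiu [2] took the Euclidean distance matrix (EDM) of the points and the center as the variable. The spherical constraints then become linear, and removing a rank constraint leaves a convex problem, which they solve by a Newton method. Their model estimates the radius by half the largest observed distance. They also stress that further linear constraints on the EDM are easy to include, although their analysis treats the model without them. We study the simplest such constraints, those that fix individual distances.

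If all prescribed distances equal $1$ and the dimension is free, the regular simplex gives a radius below $1/\sqrt2$. The least radius is then a function of a Lovász theta number [8]. Representations with two distances are also well understood when every pair of points is prescribed [1]. For partial data, the convex relaxation is a semidefinite program (SDP) of order about $n$.

Porkolab and Khachiyan [14] proved that a feasible SDP of order $n$ with bounded integer data has a solution of norm $2^{n^{O(n^2)}}$. Khachiyan's chain $x_{j+1}\ge x_j^2$ forces norm $2^{2^{\Omega(n)}}$. Pataki and Touzov [12] explain such chains by a singularity degree, which is at most $n$, and the chain still serves as the lower bound in the recent paper [6]. Tanigawa [17] showed that completion problems can have unbounded singularity degree. Nonconvex problems in the plane are known to encode arithmetic and to force doubly exponential coordinates [10, 15].

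We show that, for bounded integer squared distances, the worst radius is
$$2^{2^{\Theta(nr)}}\qquad(3\le r\le n,\ n\text{ large}).$$
Once $r$ exceeds an absolute constant, the distances $1$ and $\sqrt2$ suffice, and the lower bound holds in the convex relaxation too. At $r=n$ the top exponent is quadratic in $n$. It is linear in the published examples known to us, even in those with arbitrary linear constraints.

The main difficulty is that a distance constraint fixes just one entry of the EDM. We need about $n^2$ squarings and as many linear equations, so we cannot afford a new point for each. We impose whole matrices of equations with a linear number of points. Three ideas are borrowed:

- The ordering of the products follows Strassen's degeneration of matrix multiplication [16].
- The constraints that enforce a product are modeled on moment and localizing matrices [9, 13].
- Row and column digits are exchanged by the Hadamard circuit for a swap [11].

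Sect. 2 states the model and proves the upper bounds. Sect. 3 encodes linear matrix equations by two distances. The main result is Thm. 4.3. Sect. 5 gives separate constructions for low dimensions (Thm. 5.2) and for constraints that satisfy the generalized Slater condition (Thm. 5.4). The latter reaches only a linear top exponent. Sect. 6 lists what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\circ$ for the entrywise product. The vector of ones is $e$. A list of vectors is identified with the matrix having them as columns, so $U^TV$ is a matrix of inner products. Constants, including those in $O(\cdot)$, are absolute unless a dependence is shown.

**2. The Constrained Model and Its Least Radius.** We first define the least radius and then bound it from above.

**2.1. The Model.** An *instance* is a graph on $n\ge2$ vertices with a number $D_{ij}>0$ on each edge. A *realization* consists of points $x^1,\dots,x^n$, not necessarily distinct, with $\|x^i-x^j\|^2=D_{ij}$ on every edge. Adding these constraints to the model of [2], for any data matrix $\widehat D$, gives
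$$\begin{array}{ll}\min&\frac12\|Y-\widehat D\|^2\\ \text{s.t.}&Y\text{ is a squared EDM of order }n+1\text{ and embedding dimension at most }r,\\ &Y_{1(n+1)}=\dots=Y_{n(n+1)},\qquad Y_{ij}=D_{ij}\ \text{ on every edge.}\end{array}\tag{1}$$
Let $R_r$ be the infimum of the radii of spheres in $\mathbb R^r$ that contain a realization, with $R_r=\infty$ if there is none. We make two remarks.

(R1) Problem (1) is feasible exactly when $R_r<\infty$, and every feasible $Y$ has $Y_{1(n+1)}\ge R_r^2$. The points and the center span at most $n$ dimensions. Hence $r=n$ is the convex relaxation, and we write $R_\infty:=R_n\le R_r$.

(R2) The generalized Slater condition of [2] asks for a feasible point of the relaxation whose $n+1$ points are affinely independent. It holds whenever the instance has an affinely independent realization. To see this, move the circumcenter perpendicularly off the affine hull.

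A large radius will be forced by a nearly flat triangle.

LEMMA 2.1. *Extend an instance by a vertex $z$, joined to two vertices $a,b$ with squared distance $\lambda$. In a realization, put $\epsilon:=4\lambda-\|a-b\|^2$.*

(i) *If the extended instance is realized on a sphere of radius $R$, then $\epsilon\ge\lambda^2/R^2$.*

(ii) *A realization of the original instance on a sphere in $\mathbb R^d$ with $\epsilon>0$ extends to a realization on a sphere in $\mathbb R^{d+1}$. Affine independence is preserved.*

*Proof.* The points of the sphere at squared distance $\lambda$ from $z$ lie on a sphere of squared radius $\lambda-\lambda^2/(4R^2)$. This gives (i). For (ii), put $z$ at height $\sqrt\epsilon/2$ above $(a+b)/2$ in a new direction. As the center $o$ moves in that direction, the old points stay equidistant from it. The difference $\|z-o\|^2-\|a-o\|^2$ is a nonconstant affine function of the displacement, so it has a zero. □

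**2.2. Upper Bounds.** We use the following result [7, 3]. If an integer polynomial of degree at most $4$ in $k$ variables has coefficients of modulus at most $H\ge2$ and has a real zero, then it has a real zero of norm at most $H^{2^{O(k)}}$.

PROPOSITION 2.2. *Suppose that all $D_{ij}\in\{1,\dots,L\}$ and $R_r<\infty$. Then $R_r\le(2L)^{2^{O(nr)}}$. If $r=2$, then $R_2\le n^{C_L}$, where $C_L$ depends only on $L$.*

*Proof.* For the first claim, apply the quoted result with $k=nr$ and $H=(nL)^{O(1)}$ to
$$\sum_{\text{edges }ij}\big(\|x^i-x^j\|^2-D_{ij}\big)^2+\sum_j\big(\|x^j\|^2-\|x^1\|^2\big)^2.$$

For the second, take a realization on a circle of radius $R$. We may assume $R>n\sqrt L$. Put $u:=1/(2R)$. Along an edge, the polar angle changes by $\pm2\arcsin(u\sqrt{D_{ij}})$, which has modulus below $\pi/(2n)$. The total change around a cycle is a multiple of $2\pi$, and hence is zero. Each cycle therefore gives an equation
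$$\sum_{l=1}^Lm_l\arcsin(u\sqrt l)=0,\qquad m_l\in\mathbb Z,\quad\sum_l|m_l|\le n.$$
If $m=0$ for every cycle, the same signs define a realization of radius $\sqrt L$.

Otherwise, take a cycle with $m\ne0$. Its equation expands as $\sum_{k\ge0}a_k\sigma_ku^{2k+1}=0$, where $a_k\in(0,1]$ are the Taylor coefficients of $\arcsin$ and $\sigma_k:=\sum_lm_ll^{k+1/2}$. By the Vandermonde determinant, the first nonzero $\sigma_k$ has $k<L$. It is an algebraic integer of degree at most $2^L$ whose conjugates have modulus at most $nL^L$. Thus $|\sigma_k|\ge(nL^L)^{-2^L}$. The later terms total at most $2n(u\sqrt L)^{2k+3}$ in modulus. Hence $u^2\ge a_k|\sigma_k|/(2nL^{k+3/2})$, which proves the claim. □

**3. Linear Equations from Two Distances.** We introduce systems of equations that can be converted into instances with only a linear growth in size.

**3.1. Vector Systems.**

DEFINITION 3.1. *A vector system has unknown vectors $g_0,g_1,\dots$ in a Euclidean space of unspecified dimension, with $\|g_0\|=1$ and $\|g_i\|\le1$. They are subject to block equations*
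$$\sum_{l=1}^{16}\epsilon_l\,\langle g_{\alpha_l(i)},g_{\beta_l(j)}\rangle=0\qquad\forall\,(i,j)\in\Omega.\tag{2}$$
*Each block equation has its own width $w$, set $\Omega\subseteq\{1,\dots,w\}^2$, coefficients $\epsilon_l\in\{0,\pm1\}$, and arbitrary index maps $\alpha_l,\beta_l$ on $\{1,\dots,w\}$. The size of the system is the number of vectors plus the sum of the widths.*

The constant $1$ is available as $\langle g_0,g_0\rangle$, and small integer coefficients are obtained by repeating terms. A block equation may contain $w^2$ scalar equations, but it adds only $w$ to the size.

PROPOSITION 3.2. *Suppose that a vector system of size $s$ has a solution in $\mathbb R^d$, and that one of its inner products has the same value $\tau>0$ in all solutions. Then there is an instance with $O(s)$ vertices and all $D_{ij}\in\{1,2\}$ that is realizable on a sphere in dimension $O(d)$ and has $R_\infty^2\ge1/(2\tau)$.*

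*Proof.* *Step 1: unit vectors.* Add vectors $a,b$ with $\langle a,a\rangle=\langle b,b\rangle=1$, and require $\langle a,b\rangle+1$ to equal the distinguished inner product. With one extra coordinate, every vector $g$ in the unit ball is $(g'+g'')/2$ for unit vectors $g',g''$. Substitute this for every vector, and add the equation $\langle g_0',g_0''\rangle=\langle g_0',g_0'\rangle$.

We obtain an equivalent system of size $O(s)$ in unit vectors $h_1,h_2,\dots$, with at most $64$ terms in each equation. It has a solution in $\mathbb R^{d+2}$. Every solution has $a'=a$ and $b'=b$. We may therefore number the vectors so that always $\langle h_1,h_2\rangle=\tau-1$.

*Step 2: inner products $0$ and $1/2$.* For $l=1,\dots,64$, take a *layer* of unit vectors $y_i^l,\bar y_i^l,f^l,\tilde f^l$, with one pair $y_i^l,\bar y_i^l$ for each $h_i$. Prescribe that vectors in different layers are orthogonal and that $\langle f^l,\tilde f^l\rangle=0$.

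A unit vector having inner product $1/2$ with each of four orthonormal vectors equals half their sum, by equality in Bessel's inequality. Given one vector $p^l$ from each layer, three rounds of this operation produce $\frac18\sum_lp^l$. This uses $16+4+1$ new unit vectors.

Now choose $p_i^l$ and $q_j^l$ in layer $l$ for $i,j\le w$, and produce the $2w$ corresponding sums. For $(i,j)\in\Omega$, prescribe that the $i$th $p$-sum is orthogonal to the $j$th $q$-sum. With $42w$ new vectors, we have imposed exactly
$$\sum_{l=1}^{64}\langle p_i^l,q_j^l\rangle=0\qquad\forall\,(i,j)\in\Omega.\tag{3}$$
A layer can be made to contribute $0$ or $1$ by choosing the pair $(f^l,\tilde f^l)$ or $(f^l,f^l)$.

We use (3) first to impose
$$\langle y_i^l,\bar y_i^l\rangle+1=0\quad(l\ge1),\qquad\langle y_i^1,y_j^1\rangle+\langle y_i^l,\bar y_j^l\rangle=0\quad(l\ge2)$$
for all $i,j$. These say that $\bar y_i^l=-y_i^l$ and that the lists $y^l$ have a common Gram matrix. We then impose each equation from Step 1 by placing its $l$th term in layer $l$, with $\bar y^l$ supplying minus signs.

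This takes $O(s)$ vectors in all. In any solution, $h_i:=y_i^1$ solves the system of Step 1. Conversely, $64$ mutually orthogonal copies of a solution of that system give a solution in $\mathbb R^{64(d+2)}$.

*Step 3: distances.* Make each vector a vertex. Replace the prescribed inner products $0$ and $1/2$ by the squared distances $2$ and $1$. Add vertices $k_1,\dots,k_4$ at mutual squared distance $2$, and $k_5$ at squared distance $1$ from each of them. Join these five to every earlier vertex with squared distance $2$.

In any realization, the five points are congruent to four orthonormal vectors and half their sum. Put the origin at the affine combination $\frac12(k_1+\dots+k_4)-k_5$. Then all $\|k_j\|=1$, so every earlier vertex $y$ satisfies $\|y\|^2-2\langle y,k_j\rangle=1$. Combining these equations with weights $\frac12,\frac12,\frac12,\frac12,-1$ gives $\|y\|=1$. The earlier vertices thus solve the system of Step 2, and $\|y_1^1-y_2^1\|^2=4-2\tau$.

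Conversely, a solution of Step 2 gives a realization on the unit sphere once we put the $k_j$ in four new dimensions. It remains to apply Lemma 2.1 to $y_1^1,y_2^1$ with $\lambda=1$. □

**3.2. Permuting the Entries of a Matrix.** An $m\times m$ *matrix variable* is the matrix of inner products between two new lists of $m$ vectors. A *scalar variable* is the case $m=1$. Any $Z$ with $\|Z\|\le1$ can be stored in $\mathbb R^m$ by the lists $I$ and $Z$. Block equations express entrywise linear relations between such variables on any set of positions. They allow transposition and separate maps of the row and column indices.

All inner products below are taken between vectors introduced together. Different groups of vectors can therefore be placed in the same space without interfering.

We also need maps that mix row and column indices. Let $M:=4^k$ with $k\ge1$, and let $m:=M^2$. We label an entry by four digits $(a,b;c,d)$ in $\{0,\dots,M-1\}$, where $(a,b)$ is the row and $(c,d)$ is the column.

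LEMMA 3.3. *Let $\pi$ be a permutation of the labels that acts on one pair of digits, independently of the other two, and leaves those two unchanged. The relation that $Z'$ is $Z$ with its entries permuted by $\pi$ can be imposed by adding $O(m)$ to the size of a system. Whenever the relation holds and $\|Z\|\le1$, the new vectors can be chosen in $\mathbb R^m$.*

*Proof.* Read digits as bit strings, with sum $\oplus$ and inner product $a\cdot c$ modulo $2$. The matrix
$$K(a,b;c,d):=2^{-k}(-1)^{a\cdot c}\delta_{bd}$$
is orthogonal. We first impose $Z'=ZK$. The scalar equations $s_0=1$ and $s_{j-1}=2s_j$ give $s_k=2^{-k}$. Take lists $U,V,A$ of $m$ vectors each, and impose
$$U^TU=V^TV=I,\qquad U^TV=K,\qquad A^TU=Z,\qquad A^TV=Z'.$$
Here $U^TV=K$ consists of three block equations, for the values $0,s_k,-s_k$. The first two conditions give $\|V-UK\|^2=0$, so $Z'=ZK$. Conversely, we can take $U=I$, $V=K$ and $A=Z^T$.

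Entrywise multiplication by $S(a,b;c,d):=(-1)^{b\cdot c}$ takes two block equations. Moreover,
$$\big(((ZK)\circ S)K\big)(a,b;c,d)=\frac1M\sum_{u,v}(-1)^{v\cdot(u\oplus b\oplus c)}Z(a,b;u,d)=Z(a,b;b\oplus c,d).$$
So the map $c\mapsto b\oplus c$ costs $O(m)$. Reversing the order of the four digits takes one block equation, and conjugating by this reversal gives $b\mapsto b\oplus c$. Three alternating applications of these two maps exchange $b$ and $c$.

Exchanging $a,b$ or $c,d$ is a row or column permutation. We can thus bring any two digits into the row label, permute the rows, and move the digits back. All intermediate matrices have norm $\|Z\|$, so they can be stored. □

**4. A Lower Bound for the Convex Relaxation.** We now make a vector system of size $O(m)$ perform $\Omega(m^2)$ successive squarings, each accurate up to a factor of $2$ in its bound.

**(a) A recurrence inside one matrix product.** Put $h:=M/2$ and $N:=h^4=m^2/16$. A *cell* is a pair $(p,q)$ with $p,q\in\{0,\dots,h-1\}^2$. Number the cells $t=0,\dots,N-1$ in lexicographic order. For $x\in\mathbb R^N$ we write either $x_t$ or $x(p,q)$, and we set $x(p,q):=0$ if $(p,q)$ is not a cell. We store $x$ as an $m\times m$ matrix with row $p$ and column $q$.

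With $\eta:=(h,h)$, define three $m\times m$ matrices by
$$P(x)_{q-p+\eta,\ q}=Q(x)_{q,\ q+p}=W(x)_{q-p+\eta,\ q+p}:=x(p,q)$$
for all cells, the other entries being zero. Each of these relabelings acts injectively on $(p_1,q_1)$ and separately on $(p_2,q_2)$, with values in $\{0,\dots,M-1\}^2$. Each therefore extends to a product of two permutations covered by Lemma 3.3. Summing over the middle index $q+s$ gives
$$\Phi(x)(p,q):=\big(P(x)Q(x)\big)_{q-p+\eta,\ q+p}=\sum_{s\in\mathbb Z^2}x(p+s,q+s)\,x(p-s,q+s).\tag{4}$$
Consider the equations
$$x_0=\xi,\qquad x_{t+1}=\Phi(x)_t\quad(0\le t\le N-2).\tag{5}$$

LEMMA 4.1. *For $0<\xi\le1/8$, system (5) has a solution $x^*$ with*
$$0<x_t^*\le b_t:=\tfrac12(2\xi)^{2^t},\qquad\|x^*\|\le\tfrac14,\qquad x_{N-1}^*=(x_{N-2}^*)^2.$$
*It is the only solution with $\|Q(x)\|_2\le1/4$.*

*Proof.* The $b_t$ decrease, $b_{t+1}=2b_t^2$, and $\sum_tb_t\le1/4$. Suppose that $0\le x_t\le b_t$ for all $t$. If $s$ is lexicographically positive, the first factor in (4) is zero or belongs to a cell later than $(p,q)$. If $s$ is lexicographically negative, the same holds for the second factor. In either case, the other factors come from distinct positions and sum to at most $1/4$. Hence
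$$x_t^2\le\Phi(x)_t\le b_t^2+2\cdot\tfrac14b_{t+1}=b_{t+1}.$$
Brouwer's theorem gives a solution $x^*$ in this box, and the left inequality makes it positive. In cell $N-2$ the index $p$ is lexicographically maximal, so only $s=0$ contributes to (4).

If $x$ is any solution with $\|Q(x)\|_2\le1/4$, then
$$\|x-x^*\|\le\|P(x-x^*)Q(x)+P(x^*)Q(x-x^*)\|\le\tfrac12\|x-x^*\|.$$
Thus $x=x^*$. □

**(b) Enforcing the recurrence.** Although (5) is quadratic, its solution can be singled out by equations that are linear in a Gram matrix.

LEMMA 4.2. *Suppose that a vector system has a solution in $\mathbb R^{2m}$, and that two of its inner products always equal $\xi$ and $\xi^2$, where $0<\xi\le1/8$. By adding $O(m)$ to its size, we can introduce a variable $x$ that equals $x^*$ in every solution, in any dimension. The enlarged system still has a solution in $\mathbb R^{2m}$.*

*Proof.* Introduce matrix variables $x$ and $x^+$, both zero outside the cells. Impose $x_0=\xi$, $x_t^+=x_{t+1}$ for $t\le N-2$, and $x_{N-1}^+=0$. The shift takes two block equations, one within the rows and one at their ends. By Lemma 3.3, introduce $P=P(x)$, $Q=Q(x)$ and $W=W(x^+)$. Then
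$$\|P\|^2=\|Q\|^2=\|W\|^2+\xi^2.\tag{6}$$
Let $\Omega$ consist of the positions $(q-p+\eta,q+p)$ of the cells $t\le N-2$. The matrix $W$ vanishes outside $\Omega$, and (5) says that $PQ=W$ on $\Omega$.

Take lists $U,V,U',V',A,B,C$ of $m$ vectors each. Require each of the first four lists to be orthonormal, and impose
$$U^TV=2P,\qquad U'^TV'=4Q,\tag{7}$$
$$U^TA=W,\qquad V^TB=Q,\qquad U^TC=P,\qquad A^TV=2A^TC,\tag{8}$$
$$U^TB=2W\quad\text{on }\Omega,\tag{9}$$
$$\|B\|^2=\|C\|^2=\|A\|^2+\xi^2,\qquad\operatorname{Tr}(A^TB)=2\|A\|^2.\tag{10}$$
Conditions (7)–(9) are block equations. Each equation in (10) is a sum over $m$ columns. We impose it through $m$ scalar variables for its partial sums and $O(m)$ equations of width one.

We first exhibit a solution with $x=x^*$. Any $Z$ with $\|Z\|_2\le1$ is the matrix of inner products between the orthonormal lists
$$\begin{bmatrix}I\\0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}Z\\(I-Z^TZ)^{1/2}\end{bmatrix}.$$
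So (7) can be satisfied in $\mathbb R^{2m}$. Put $A:=UW$, $B:=VQ$ and $C:=UP$. Then (8) holds, and $U^TB=2PQ$ gives (9). We have $\operatorname{Tr}(A^TB)=2\langle W,PQ\rangle=2\|W\|^2$, which with (6) gives (10). Since $\|x^*\|\le1/4$, all vectors and partial sums have norm at most one.

Now take any solution, and define
$$A_0:=A-UW,\qquad B_0:=B-VQ,\qquad C_0:=C-UP.$$
By (8), $U^TA_0=V^TB_0=U^TC_0=0$. By (6) and (10), the three residuals have a common squared norm
$$v:=\|A\|^2-\|W\|^2=\|A_0\|^2=\|B_0\|^2=\|C_0\|^2.$$
Equations (9) and (10) give
$$\operatorname{Tr}(A_0^TB)=\operatorname{Tr}(A^TB)-\langle W,U^TB\rangle=2v.$$
On the other hand, $A^TC=W^TP+A_0^TC_0$, so (7) and (8) give $A_0^TV=2A_0^TC_0$. Also $\|Q\|_2\le1/4$ by (7). Therefore
$$\operatorname{Tr}(A_0^TB)=\operatorname{Tr}(A_0^TB_0)+2\operatorname{Tr}(A_0^TC_0Q)\le v+\tfrac12v.$$
It follows that $v=0$. Thus $B=VQ$ and $U^TB=2PQ$, and (9) shows that $x$ solves (5). Lemma 4.1 gives $x=x^*$. □

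**(c) The main result.** The last two entries of $x^*$ are again a number and its square, so Lemma 4.2 can be repeated in the same dimension.

THEOREM 4.3. *There are constants $c>0$ and $r_0$ with the following property. Whenever $r_0\le r\le n$, some instance with $n$ vertices and all $D_{ij}\in\{1,2\}$ satisfies*
$$2^{2^{cnr}}\le R_\infty\le R_r<\infty.$$

*Proof.* Start with scalar variables $\xi_0,\xi_0'$ subject to $8\xi_0=1$ and $8\xi_0'=\xi_0$. Apply Lemma 4.2 a total of $T$ times. Each application passes on $\xi_{j+1}:=x_{N-2}^*$ and its square $x_{N-1}^*$. By Lemma 4.1,
$$0<2\xi_{j+1}\le(2\xi_j)^{2^{N-2}},\qquad\text{so}\qquad0<2\xi_T\le4^{-2^{T(N-2)}}.$$
The resulting system has size $O(Tm)$ and a solution in $\mathbb R^{2m}$.

For some constant $C_1$, Prop. 3.2 gives an instance with at most $C_1Tm$ vertices that is realizable on a sphere in dimension at most $C_1m$. Since $N-2\ge m^2/32$, it satisfies
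$$R_\infty\ge(2\xi_T)^{-1/2}\ge2^{2^{Tm^2/32}}.$$
Set $r_0:=16C_1$. Let $m$ be the largest power of $16$ with $C_1m\le r$, and let $T:=\lfloor n/(C_1m)\rfloor$. Then $m>r/(16C_1)$ and $T\ge n/(2C_1m)$, so $Tm^2\ge nr/(32C_1^2)$. Add isolated vertices to reach $n$. □

By Prop. 2.2, the order $nr$ is best possible. By the regular simplex, two distinct distances are necessary. Every exactly feasible matrix of (1) for these instances, with or without the rank constraint, has an entry whose integer part has $2^{\Omega(nr)}$ digits.

**5. Two Further Examples.** Thm. 4.3 does not cover the low dimensions used in visualization. Its instances also force affine dependences, so they violate the generalized Slater condition. We treat these two matters in turn. Rational squared distances from a fixed finite set are enough, since clearing denominators only enlarges the radius.

**5.1. Low Embedding Dimensions.** Here the rank constraint does the squaring.

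LEMMA 5.1. *For each $r\ge3$ there is a finite set of positive rationals with the following property. For every $T\ge1$, some instance with $(r+2)T+6$ vertices and squared distances in this set satisfies $2^{2^T}\le R_r<\infty$.*

*Proof.* Take pairs of vertices $a_j,b_j$ for $0\le j\le T$. Prescribe $\|a_0-b_0\|^2=4-\epsilon_0$, where $\epsilon_0>0$ is a small rational depending on $r$.

For each $j<T$, form a group from $a_{j+1}$, $b_{j+1}$ and $r-3$ new *core* vertices. Join every member of the group to $a_j$ with squared distance $1$, and to $b_j$ with squared distance $5$. Join the members to one another with squared distance $2$, except for the pair $a_{j+1},b_{j+1}$. Join one more vertex to $a_T$ and $b_T$ with squared distances $1$ and $5$. Finally, connect each pair $a_j,b_j$ by a new path of four edges, each of squared distance $1/4$.

Consider a realization on a sphere of radius $R$ in $\mathbb R^r$. Put $\kappa:=1/R^2$ and $\epsilon_j:=4-\|a_j-b_j\|^2$. The squared distances $1$ and $5$ imply $a_j\ne b_j$ and $\kappa\le4/5$. In particular, each path edge subtends an angle below $\pi/4$. Doubling an angle changes its squared chord $s$ to $\phi(s):=4s-\kappa s^2$. The triangle inequality for angles gives
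$$4-\epsilon_j\le\phi(\phi(\tfrac14))=4-\tfrac\kappa4-\kappa\big(1-\tfrac\kappa{16}\big)^2\le4-\tfrac98\kappa.\tag{11}$$

Suppose that $\epsilon:=\epsilon_j\le\epsilon_0$, and put $s:=4-\epsilon$. Take the origin at $a_j$, and let $\nu$ be the unit vector toward the center. A point $y$ is on the sphere exactly when $\langle y,\nu\rangle=\sqrt\kappa\,\|y\|^2/2$. Each member of the group is thus a unit vector with inner products $\sqrt\kappa/2$ and $-\epsilon/2$ against $\nu$ and $b_j$. All members have the same projection onto the plane spanned by $\nu$ and $b_j$. Its squared norm $\gamma$ is given by
$$4\gamma=\kappa+\frac{(\epsilon+\kappa s/2)^2}{s-\kappa s^2/4}.$$

The remaining components lie in $\mathbb R^{r-2}$. Those of the core, together with that of either $a_{j+1}$ or $b_{j+1}$, have Gram matrix $I-\gamma ee^T$. This matrix is positive definite for small $\epsilon_0$. The core components therefore span a hyperplane, and the two other components, being distinct, are mirror images in it. Their squared distance from the hyperplane is the ratio of Gram determinants $(1-(r-2)\gamma)/(1-(r-3)\gamma)$. Hence
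$$\epsilon_{j+1}=\frac{4\gamma}{1-(r-3)\gamma}\le\kappa+C_r\epsilon_j^2.\tag{12}$$
The inequality holds with some $C_r\ge1$ for all sufficiently small $0\le\kappa\le\epsilon_j$.

By (11), $\kappa\le\frac89\epsilon_{j+1}$, so $\epsilon_{j+1}\le9C_r\epsilon_j^2$. Choose $\epsilon_0$ with $9C_r\epsilon_0\le1/4$. Induction gives $\epsilon_j\le\epsilon_0$ and $\kappa\le\epsilon_T\le4^{-2^T}$. This is the lower bound.

It remains to prove feasibility. At $\kappa=0$, the formula in (12) produces $0<\epsilon_j<\epsilon_0$ for $1\le j\le T$. For small $\kappa>0$, these numbers stay in $(\kappa,\epsilon_0)$ and are bounded away from zero. The Gram matrices above then place the groups on the sphere one after another.

For small $\kappa$, the geodesic distance between $a_j$ and $b_j$ is below $2$, while a path edge has geodesic length slightly above $1/2$. Since $r\ge3$, two points within geodesic distance $2\ell<\pi R$ have a point at geodesic distance $\ell$ from both. Using this first for the middle vertex, and then for the other two, places each path. □

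Let $\rho_L(n,r)$ denote the largest finite value of $R_r$ over instances with $n$ vertices and all $D_{ij}\in\{1,\dots,L\}$.

THEOREM 5.2. *There are constants $L_0$ and $n_0$ such that, for each fixed $L\ge L_0$,*
$$\log\log\rho_L(n,r)=\Theta(nr)\qquad\text{uniformly for }n\ge n_0,\ 3\le r\le n.$$
*For $r\ge r_0$, this holds for each fixed $L\ge2$. The implied upper constant may depend on $L$.*

*Proof.* Prop. 2.2 gives the upper bound. Thm. 4.3 gives the lower bound for $r\ge r_0$. Lemma 5.1 gives it for the finitely many remaining values of $r$. □

**5.2. Strictly Feasible Constraints.** We use convex quadratic inequalities under which the maximum of one coordinate is tiny but positive. The curve
$$z(t):=\frac{(t,\ t^2)}{1+t+t^2}$$
lies on the ellipse $q(u,w):=u^2+uw+w^2-w=0$. Let $(u,w)=z(t)$, $(u',w')=z(t^2)$ and $\Delta:=1+t^2+t^4$. Since $\Delta=(1+t+t^2)(1-t+t^2)$, we have
$$1-u'-w'=\frac1\Delta,\qquad u+w-w'=\frac t\Delta,\qquad u'+w'-w=\frac{t^3}\Delta.$$
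Hence the two quadratics
$$E_\pm:=8q(u,w)-q(u',w')+2\big[(u'+w'-w)^2-u'w'\big]\pm\theta\big[(1-u'-w')u'-(u+w-w')^2\big]$$
vanish at $(z(t),z(t^2))$ for all $t$. At $\theta=0$ their quadratic part is
$$8\big(u+\tfrac w2\big)^2+\tfrac14(u'-w')^2+\tfrac34\big(u'+w'-\tfrac83w\big)^2+\tfrac83w^2,$$
which is positive definite. Fix a rational $\theta>0$ for which both quadratic parts remain so. Consider the following system in $z_j=(u_j,w_j)$:
$$z_0=z(t_0),\qquad E_\pm(z_j,z_{j+1})\le0\quad(0\le j<T).\tag{13}$$

LEMMA 5.3. *There are a rational $t_0\in(0,1/4]$ and a constant $C$ such that, for all $T\ge1$, every solution of (13) has $w_T\le C\,t_0^{2^T}$. Moreover, some solution has $w_T>0$ and satisfies all the inequalities strictly.*

*Proof.* Let $J_1(t)$ and $J_2(t)$ be the Jacobians of $(E_+,E_-)$ with respect to $(u,w)$ and $(u',w')$, evaluated at $(z(t),z(t^2))$. Then
$$J_1(0)=\begin{bmatrix}0&-8\\0&-8\end{bmatrix},\qquad J_2(0)=\begin{bmatrix}\theta&1\\-\theta&1\end{bmatrix}.$$
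Write $g(t)$ for the row vector $\nabla q(z(t))$, so $g(0)=(0,-1)$. For small $t$, define $\mu(t):=-g(t^2)J_2(t)^{-1}$. Then $\mu(0)=(\frac12,\frac12)$.

Differentiating $E_\pm(z(t),z(t^2))=0$ and using $g(t^2)\dot z(t^2)=0$ gives $\mu(t)J_1(t)\dot z(t)=0$. Near $t=0$, both $\dot z(t)$ and $g(t)$ are nonzero, and $g(t)\dot z(t)=0$. Thus $\mu(t)J_1(t)=\beta(t)g(t)$, with $\beta$ continuous and $\beta(0)=8$. Choose $t_0$ so that on $[0,t_0]$ the matrix $J_2$ is invertible and $\mu,\beta$ are positive.

Put $t_j:=t_0^{2^j}$. For any solution of (13), the gradient inequality for the convex function $\mu_1(t_j)E_++\mu_2(t_j)E_-$ gives
$$0\ge\beta(t_j)\,g(t_j)\big(z_j-z(t_j)\big)-g(t_{j+1})\big(z_{j+1}-z(t_{j+1})\big).$$
By induction, $g(t_T)(z_T-z(t_T))\ge0$. The set $\{E_+\le0\}$ is bounded, $z(t)=O(t)$, and $g(t)=(0,-1)+O(t)$. Hence $w_T\le Ct_T$.

At $z_j=z(t_j)$, all $2T$ inequalities are tight and $w_T>0$. Their Jacobian with respect to $z_1,\dots,z_T$ is block triangular with invertible diagonal blocks. Some direction therefore decreases all of them, and a short step along it gives the strict solution. □

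THEOREM 5.4. *There are constants $c>0$, $L_1$ and $n_1$ with the following property. For every $n\ge n_1$, some instance with $n$ vertices and all $D_{ij}\in\{1,\dots,L_1\}$ satisfies the generalized Slater condition and has $R_\infty\ge2^{2^{cn}}$.*

*Proof.* Choose a large integer $\omega$ and then a large integer $\Lambda$. For $x\in\mathbb R^4$ and $\hat x:=(x^T,1)^T$, we can then write
$$\Lambda-\|x\|^2+\omega E_\pm(x)=\hat x^TH_\pm\hat x,$$
where $H_\pm$ are rational and positive definite.

Take one vertex as the origin and join it to all the vectors introduced next, so that prescribing inner products amounts to prescribing distances. Introduce a vector $y$ with $\|y\|^2=\Lambda$, and a unit vector $v_i$ for each coordinate of $z_0,\dots,z_T$. That coordinate is represented by $\langle y,v_i\rangle$. We prescribe this inner product only for the two coordinates of $z_0$.

Consider one inequality $E(x)\le0$ of (13), with matrix $H$, and label its four unit vectors $v_1,\dots,v_4$. Introduce five new vectors $f_1,\dots,f_5$. Put $f_i':=f_i+v_i$ for $i\le4$ and $f_5':=f_5$. Prescribe the Gram matrix of these nine vertices so that the $v_i$ are orthonormal, the $f_i'$ are orthogonal to them, and the $f_i'$ have Gram matrix $H^{-1}$. Also prescribe $\langle y,f_i\rangle=0$ for $i\le4$ and $\langle y,f_5\rangle=1$.

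The inner products of $y$ with the $f_i'$ then form $\hat x$. In the Gram matrix of all ten vectors, the Schur complement at $y$ is
$$\Lambda-\|x\|^2-\hat x^TH\hat x=-\omega E(x).$$
This Gram matrix is thus positive semidefinite exactly when $E(x)\le0$, and positive definite exactly when $E(x)<0$. In particular, every realization gives a solution of (13).

Conversely, take the strict solution from Lemma 5.3 and process the inequalities in order of $j$. Each group of ten shares with the earlier groups only $y$ and two or four of the $v_i$, whose Gram matrix is already correct. Its other vectors can be placed using new orthogonal directions. All vectors are then linearly independent, so together with the origin they are affinely independent.

Let $v$ be the unit vector for $w_T$, so that $\|y-v\|^2=\Lambda+1-2w_T$. Apply Lemma 2.1 to $y,v$ with $\lambda:=(\Lambda+1)/4$. By part (ii) and (R2), the extended instance satisfies the generalized Slater condition. By part (i) and Lemma 5.3,
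$$R_\infty^2\ge\frac{\lambda^2}{2C}\,4^{2^T}.$$
There are $12T+5$ vertices, and the squared distances come from a finite set of positive rationals independent of $T$. Clearing denominators and adding isolated vertices completes the proof. □

**6. Conclusion.** Exact distance constraints with bounded integer data can force a sphere of radius $2^{2^{\Theta(nr)}}$ for $3\le r\le n$ and large $n$, and they cannot force more. The circle is exceptional, since a polynomial radius suffices there. In the convex relaxation, one prescribed distance value gives a bounded radius, while two already give $2^{2^{\Theta(n^2)}}$. The generalized Slater condition does not prevent doubly exponential growth. These results leave the local convergence theory of [2] intact. They show that a polynomial bound on the number of digits of its solutions, once distances are prescribed, needs further assumptions.

Two questions remain. Under the generalized Slater condition, the worst value of $\log\log R_\infty$ lies between constant multiples of $n$ and $n^2$, and we do not know its order. We also do not know whether the distances $1$ and $\sqrt2$ alone can force a doubly exponential radius in $\mathbb R^3$.
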